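# A short proof of the Kohlenbach–Lambov bound on iterations of asymptotically quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

AMS Classification: 47H09, 47H10, 47J25

**Abstract**

Kohlenbach and Lambov found an explicit rate of metastability for $\|x_n-f(x_n)\|\to0$, where $(x_n)$ is a Krasnoselski-Mann iteration with errors and $f$ is a uniformly Lipschitzian selfmapping of a convex subset of a uniformly convex space. They assume that $f$ is asymptotically quasi-nonexpansive, with a summable sequence, relative to arbitrarily good approximate fixed points in a fixed ball. The step sizes stay away from $0$ and $1$, and the error vectors are bounded and have summable weights. We give a short, self-contained proof of this theorem with the same hypotheses and the same bound. It shows more: the total number of indices at which $\|x_n-f(x_n)\|$ exceeds a given tolerance is explicitly bounded. The rate of metastability follows by the pigeonhole principle.

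## 1 Introduction

In [7], Kohlenbach and Lambov used proof theory to find uniform bounds on the asymptotic regularity of Krasnoselski-Mann iterations. This paper derives their main theorem directly from the definitions by a counting argument.

We fix a uniformly convex real normed space $(X,\|\cdot\|)$, a nonempty convex set $C\subseteq X$ and a mapping $f:C\to C$. We put $\mathbb N=\{0,1,2,\dots\}$, and intervals of indices are understood as subsets of $\mathbb N$.

**Definition 1.1 ([1])** *A function $\eta:(0,2]\to(0,1]$ is a modulus of uniform convexity of $X$ if $\|(v+w)/2\|\le1-\eta(\tau)$ whenever $\tau\in(0,2]$, $\|v\|,\|w\|\le1$ and $\|v-w\|\ge\tau$.*

We fix such a modulus. It need not be monotone or continuous.

**Definition 1.2** *For $l>0$, we call $f$ uniformly $l$-Lipschitzian if every iterate $f^n$ has Lipschitz constant at most $l$.*

Let $x,u_n\in C$, and let $\alpha_n,\beta_n,\gamma_n\ge0$ satisfy $\alpha_n+\beta_n+\gamma_n=1$. The iteration in question is
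$$x_0:=x,\qquad x_{n+1}:=\alpha_nx_n+\beta_nf^n(x_n)+\gamma_nu_n. \tag{1}$$
The hypotheses of [7] are as follows, with constants $d,l>0$, $K,E,u\ge0$ and an integer $k\ge2$.

**(H1)** There are $k_n\ge0$ with $\sum_n k_n\le K$ such that for every $\nu>0$ some $p\in C$ satisfies $\|f(p)-p\|\le\nu$, $\|x-p\|\le d$ and
$$\|f^n(y)-f^n(p)\|\le(1+k_n)\|y-p\|\qquad(y\in C,\ n\in\mathbb N).$$

**(H2)** $1/k\le\beta_n\le1-1/k$ and $\|u_n-x\|\le u$ for all $n$, and $\sum_n\gamma_n\le E$.

**(H3)** $f$ is uniformly $l$-Lipschitzian.

We abbreviate
$$U:=u+d,\qquad D:=e^K(d+EU).$$

**Theorem 1.3 ([7, Theorem 4.1])** *Assume (H1)–(H3). Then*
$$\forall\delta\in(0,1]\ \forall g:\mathbb N\to\mathbb N\ \exists n\le h^i(0)\ \forall m\in[n,n+g(n)]\ \big(\|x_m-f(x_m)\|\le\delta\big),$$
*where $h(n):=g(n+1)+n+1$ and*
$$i:=\left\lfloor\frac{3\,(5KD+6E(U+D)+D)\,k^2}{\varepsilon\,\eta\big(\varepsilon/(D(1+K))\big)}\right\rfloor,\qquad \varepsilon:=\frac{\delta}{2(1+l(l+1)(l+2))}. \tag{2}$$

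Formula (2) presupposes that the argument of $\eta$ is at most $2$. We shall see that otherwise $n=0$ works.

The proof in [7] looks for a long interval on which the distances $\|x_n-p\|$ and the partial sums of the errors are both almost constant. This requires a metastable form of a convergence lemma of Qihou [11], extended to several sequences at once ([7, Lemmas 3.1–3.3]). On such an interval, lemmas of Groetsch [5] and Schu [13] are applied and three cases are distinguished. The failure of $p$ to be a fixed point is carried through the estimates by an extra parameter, which is removed at the end. The later version for hyperbolic spaces by Kohlenbach and Leuştean [8], which treats asymptotically nonexpansive mappings without error terms, builds on the same proof. Neri and Powell [10, Theorem 3.4] give another quantitative treatment of the convergence lemma.

The proof below dispenses with three parts of this argument.

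1) No convergence or metastability of the distances is used. Each index with a large residual uses up a fixed amount of one finite sum, so these indices can be counted (Theorem 3.1). The function $g$ enters only afterwards.

2) The approximate fixed points are replaced at the outset by their asymptotic radius function, which behaves like the distance to a true fixed point. No extra parameter has to be carried along.

3) There is no separate case for iterates close to $p$. If $x_n$ and $f^n(x_n)$ are far apart, every ball containing both is already large.

The individual tools are known. Asymptotic radii go back to Edelstein [2], and their use with approximate fixed point sequences is standard (see [4]). Lemma 2.1(3) is a variant of Groetsch's inequality [5]. The induction in Lemma 2.2 is the summability half of the deterministic Robbins–Siegmund lemma ([12], [10, Theorem 3.4]). The passage from $f^n$ to $f$ through two consecutive indices is Schu's idea [13]. The final pigeonhole step is the usual way of deriving metastability from a bound on fluctuations ([9], [10, Section 2]).

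The closest earlier arguments concern nonexpansive mappings: see [5], [6] and, with error terms, Firmino and Leuştean [3, Proposition 6.2], where the observation in 3) also appears. There the gains from uniform convexity are summed to find one small residual, and the (almost) monotonicity of the residuals completes the proof. Our point is that, although this monotonicity is unavailable here, summing over all indices and counting suffices for the whole of Theorem 1.3. We have not found this proof, or the count in Theorem 3.1, in the literature. Everything needed for them is proved below.

## 2 Two helpful lemmata

This section assumes (H1) and (H2). Choose points $p_j$ as in (H1) with $\|f(p_j)-p_j\|\to0$, and put
$$r(y):=\limsup_{j\to\infty}\|y-p_j\|\qquad(y\in C).$$
The function $r$ is finite, nonnegative and convex, and $r(x)\le d$.

**Lemma 2.1** *Let $y,z\in C$.*

*1) $|r(y)-r(z)|\le\|y-z\|\le r(y)+r(z)$.*

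*2) $r(f^n(y))\le(1+k_n)\,r(y)$ for all $n$.*

*3) If $r(y),r(z)\le\rho$ and $\|y-z\|>\tau\rho$ with $\tau\in(0,2]$, then*
$$r\big((1-\beta)y+\beta z\big)\le\rho-\frac{2\rho\,\eta(\tau)}{k}\qquad\text{for }\ \frac1k\le\beta\le1-\frac1k .$$

**Proof** 1: This is the triangle inequality.

2: For fixed $n$, (H1) gives
$$\|f^n(p_j)-p_j\|\le\sum_{t<n}\|f^t(f(p_j))-f^t(p_j)\|\le(n+K)\|f(p_j)-p_j\|\to0 .$$
Now let $j\to\infty$ in $\|f^n(y)-p_j\|\le(1+k_n)\|y-p_j\|+\|f^n(p_j)-p_j\|$.

3: Put $w:=(y+z)/2$ and let $\rho<\sigma\le\|y-z\|/\tau$. For large $j$, Definition 1.1 applies to $(y-p_j)/\sigma$ and $(z-p_j)/\sigma$, so $r(w)\le\sigma(1-\eta(\tau))$. Letting $\sigma\downarrow\rho$ gives $r(w)\le\rho(1-\eta(\tau))$. The claim follows by applying $r$ to the convex combination
$$(1-\beta)y+\beta z=\tfrac2k\,w+\big(1-\beta-\tfrac1k\big)y+\big(\beta-\tfrac1k\big)z.\qquad\bullet$$

Put $y_n:=f^n(x_n)$ and $\rho_n:=(1+k_n)r(x_n)$. By Lemma 2.1, $r(x_n),r(y_n)\le\rho_n$ and $r(u_n)\le U$. Hence (1) and the convexity of $r$ give
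$$s_n:=\rho_n+\gamma_nU-r(x_{n+1})\ \ge\ 0. \tag{3}$$

**Lemma 2.2** *$r(x_n)\le\rho_n\le D$ for all $n$, and $\sum_ns_n\le D$.*

**Proof** Let $a_n:=r(x_n)+\sum_{t<n}s_t$. Then $a_0\le d$ and, by (3),
$$a_{n+1}=\rho_n+\gamma_nU+\sum_{t<n}s_t\le(1+k_n)a_n+\gamma_nU .$$
By induction, $a_n\le\big(d+U\sum_{t<n}\gamma_t\big)\prod_{t<n}(1+k_t)\le D$. Both claims follow, since $\rho_n\le a_{n+1}$ and $\sum_{t<n}s_t\le a_n$. •

## 3 Main results

We keep the notation of Section 2.

**Theorem 3.1** *Assume (H1)–(H3). Let $\varepsilon>0$ and $\tau\in(0,2]$ satisfy $\tau D\le\varepsilon$. Then at most*
$$M:=\frac{2k\,(D+E(U+D))}{\varepsilon\,\eta(\tau)}$$
*indices $m\ge1$ satisfy $\|x_m-f(x_m)\|>(1+2l)\varepsilon$.*

**Proof** Let $z_n:=(1-\beta_n)x_n+\beta_ny_n$ be the step without error term. By Lemmas 2.1(1) and 2.2,
$$\|x_{n+1}-z_n\|=\gamma_n\|u_n-x_n\|\le\gamma_n(U+D)=:e_n. \tag{4}$$
Put $\theta:=\varepsilon\eta(\tau)/k\le\varepsilon/2$. Call $n$ *good* if $s_n+e_n<\theta$, and *bad* otherwise. The nonnegative numbers $s_n+e_n$ have sum at most $D+E(U+D)$, so at most $M/2$ indices are bad.

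Every good $n$ satisfies
$$e_n<\varepsilon/2\qquad\text{and}\qquad\|x_n-y_n\|\le\varepsilon. \tag{5}$$
The first inequality is immediate. If the second failed, we would have $2\rho_n\ge\|x_n-y_n\|>\varepsilon\ge\tau\rho_n$. Then (4) and Lemma 2.1 would give
$$r(x_{n+1})\le r(z_n)+e_n\le\rho_n-\frac{2\rho_n\eta(\tau)}k+e_n\le\rho_n-\theta+e_n, \tag{6}$$
so that $s_n+e_n\ge\theta$ by (3), a contradiction.

Now suppose that $n$ and $m=n+1$ are both good. By (H3), (4) and (5), and because $z_n$ lies on the segment from $x_n$ to $y_n$,
$$\begin{aligned}
\|x_m-f(x_m)\|&\le\|x_m-y_m\|+\|f^m(x_m)-f^m(x_n)\|+\|f(y_n)-f(x_m)\|\\
&\le\varepsilon+l\big(\|x_m-x_n\|+\|x_m-y_n\|\big)\\
&\le\varepsilon+l\big(\|x_n-y_n\|+2e_n\big)\ \le\ (1+2l)\varepsilon .
\end{aligned} \tag{7}$$
The first line uses $y_m=f^m(x_m)$ and $f^m(x_n)=f(y_n)$. So the residual at $m\ge1$ can exceed $(1+2l)\varepsilon$ only if $m-1$ or $m$ is bad, which happens for at most $M$ values of $m$. •

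**Corollary 3.2** *In the situation of Theorem 3.1, let $g:\mathbb N\to\mathbb N$, $h(n):=g(n+1)+n+1$, and let $i>M$ be an integer. Then there is an $n$ with $n+g(n)\le h^i(0)$ such that $\|x_m-f(x_m)\|\le(1+2l)\varepsilon$ for all $m\in[n,n+g(n)]$.*

**Proof** The $i$ intervals $[h^j(0)+1,\,h^{j+1}(0)]$, $0\le j<i$, are disjoint subsets of $[1,h^i(0)]$, and each has the form $[n,n+g(n)]$. Since $i>M$, one of them contains none of the indices counted in Theorem 3.1. •

It remains to compare constants.

**Proof of Theorem 1.3** Take $\varepsilon$ as in (2) and $\tau:=\varepsilon/(D(1+K))$. Then $(1+2l)\varepsilon\le\delta$ and $\tau D\le\varepsilon$.

Suppose that $\tau\le2$, and let $Q$ be the fraction in (2), so that $i=\lfloor Q\rfloor$. From $k\ge2$ and $\eta\le1$ we get $Q\ge3M$ and $Q\ge3k^2/\tau\ge6$. Thus $i>Q-1\ge Q/3\ge M$, and Corollary 3.2 applies.

If $\tau>2$, so that (2) is undefined, Lemmas 2.1 and 2.2 give
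$$\|x_m-f(x_m)\|\le r(x_m)+r(f(x_m))\le(2+K)D<\varepsilon\le\delta$$
for every $m$, and $n=0$ works. •

**Remark 3.3** Theorem 3.1 gives $\|x_n-f(x_n)\|\to0$ at once. For a tolerance $\delta>0$, one may take $\varepsilon:=\delta/(1+2l)$, $\tau:=\min\{2,\varepsilon/D\}$ and $i:=\lfloor M\rfloor+1$ in Corollary 3.2. Compared with (2), this replaces $k^2$ by $k$ and the cubic polynomial in $l$ by a linear one.

The order in $k$ cannot be lowered. Take $X=C=\mathbb R$, $f=0$, $x=u_n=1$, $\beta_n=1/k$ and $\gamma_n=k_n=0$. Then $|x_m-f(x_m)|=(1-1/k)^{m-1}>1/2$ for $1\le m<k/2+1$, while all the other constants are independent of $k$.

**Remark 3.4** The refinement in [7, Remark 4.5] also follows. Suppose in addition that $\eta(t)=t\,\tilde\eta(t)$ with $\tilde\eta$ nondecreasing, so that $2\tilde\eta\le\eta(2)\le1$. In the proof of Theorem 3.1 take $\theta:=2\varepsilon\tilde\eta(\tau)/k\le\varepsilon/2$. In (6), apply Lemma 2.1(3) with $\varepsilon/\rho_n\in[\tau,2)$ in place of $\tau$. The subtracted term becomes $2\varepsilon\tilde\eta(\varepsilon/\rho_n)/k\ge\theta$. Hence Theorems 3.1 and 1.3 hold with $2\tilde\eta$, and so also with $\tilde\eta$, in place of $\eta$.

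**Concluding remark:** Hypothesis (H3) was used only in (7). Keep (H1) and (H2), and assume instead of (H3) that for some $\omega:(0,\infty)\to(0,\infty)$,
$$\|y-z\|<\omega(t)\ \Longrightarrow\ \|f^n(y)-f^n(z)\|<t\qquad(y,z\in C,\ n\in\mathbb N,\ t>0).$$
Given $\delta>0$, take $\varepsilon:=\min\{\delta/3,\ \omega(\delta/3)/2\}$ and $\tau:=\min\{2,\varepsilon/D\}$. If $n$ and $n+1$ are good, then by (4) and (5) the point $x_{n+1}$ is at distance less than $2\varepsilon$ from both $x_n$ and $y_n$. Each of the three summands in the first line of (7) is then at most $\delta/3$. So at most $M$ indices $m\ge1$ satisfy $\|x_m-f(x_m)\|>\delta$, and Corollary 3.2 holds with $\delta$ in place of $(1+2l)\varepsilon$. This gives an explicit bound for the extension announced at the end of [7].
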